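# THE NUMBER OF LIMITS NEEDED TO SOLVE CONVEX MULTILEVEL OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many successive limits are needed to minimize a smooth strongly convex function over the solutions of $k$ nested convex problems in a real Hilbert space of dimension $d$. A solution is assumed to exist, and the data are accessed through exact values, gradients, proximal points and operator applications. If the innermost objective is a nonsmooth sum $g+f\circ A$ and the others are smooth, the answer is $\min\{k+1,d\}$. If the innermost objective is smooth too, or satisfies the consistency condition used by Zhao and Duan, the answer is $\min\{k,\max\{d-1,1\}\}$. Thus, for $d>k$, no algorithm uses fewer limits than nested regularization. The lower bounds persist for randomized algorithms and fixed accuracy. For smooth problems with $d>k$, a Hölder error bound at any of the first $k-1$ levels saves exactly one limit. For quadratic levels in infinite dimensions, the answer is $\min\{k,2\}$.

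**Keywords.** Convex bilevel optimization; Multilevel optimization; Moreau-Yosida approximation; Self-adaptive algorithm; Solvability complexity index.

## 1. INTRODUCTION

Convex problems in signal recovery and machine learning often have many solutions, and further criteria are used to choose among them. With one such criterion, this leads to the convex bilevel problem

$$\min_{x\in\Omega}\omega(x),\qquad \Omega=\operatorname{argmin}\varphi, \tag{1.1}$$

where $\omega$ is smooth and strongly convex on a real Hilbert space $H$. Throughout, *smooth* means real-valued and convex with a Lipschitz gradient, and $\Gamma_0(H)$ is the set of proper lower semicontinuous convex functions.

In 2017, Sabach and Shtern [16] solved (1.1) by a viscosity iteration when $\varphi$ is the sum of a smooth and a proximable function. Adaptive step-sizes for that setting were studied in [10]. In 2023, Zhao and Duan [21] considered

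$$\varphi(x)=g(x)+f(Ax), \tag{1.2}$$

with $g\in\Gamma_0(H)$, $f\in\Gamma_0(H')$ and a bounded linear operator $A$ into a Hilbert space $H'$. They replaced $f$ by its Moreau-Yosida approximation with a fixed parameter $\lambda$ and studied

$$x_{n+1}=\beta_n(I-\gamma\nabla\omega)x_n+(1-\beta_n)\operatorname{prox}_{\lambda\mu_n g}\big(x_n-\mu_nA^*(I-\operatorname{prox}_{\lambda f})Ax_n\big),$$

where $\mu_n$ is the self-adaptive step-size of Moudafi and Thakur [12]. Their strong convergence theorems assume the consistency condition

$$\operatorname{argmin}g\cap A^{-1}(\operatorname{argmin}f)\neq\emptyset. \tag{1.3}$$

Condition (1.3) is what allows $\lambda$ to stay fixed. Without it, the classical remedy takes two limits: first $\lambda\to0$, and then the weight of $\omega$ tends to zero. Each further criterion brings another limit. Indeed, consider

$$\Omega_0=H,\qquad \Omega_j=\operatorname*{argmin}_{x\in\Omega_{j-1}}\varphi_j(x)\quad(1\le j\le k),\qquad x^*=\operatorname*{argmin}_{x\in\Omega_k}\omega(x), \tag{1.4}$$

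where $\varphi_1$ is proper, $\varphi_2,\dots,\varphi_k$ are smooth and $\Omega_k\ne\emptyset$. Tikhonov regularization [1] reaches $x^*$ by sending $k$ weights to zero, one after another. A fully self-adaptive method would tune all these parameters from what it observes and so merge the limits. We ask how many of them can be merged.

The known ways of merging limits need extra hypotheses. Yamada and Yamagishi [19] treated (1.1)-(1.2) under qualification conditions. Cabot [5] and Shafiei, Kungurtsev and Marecek [17] treated several levels under regularity assumptions. Ryu, Liu and Yin [15] obtained asymptotic feasibility and optimality of Douglas-Rachford splitting under strong duality. On the negative side, Zhang, Chen, Xu and Zhang [20] constructed, for each horizon, a bilevel problem on which zero-respecting methods make no progress in the outer value. This excludes uniform rates but not convergence.

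The least number of successive limits needed for a class of problems is its *solvability complexity index*, written $\operatorname{ind}$ below. The notion is due to Hansen [8] and was developed in [4], following the towers of algorithms of Doyle and McMullen [7]. It was applied to single-level convex problems with inexact input in [2]. Vinokurov [18] related regularizability to the first Baire class, and Colbrook and Hansen [6] used higher Baire classes to prove lower bounds in spectral theory. We borrow that strategy.

Let $\mathcal P_k$ be the class of problems (1.4) with $\varphi_1$ of the form (1.2), and let $\mathcal C_k$ be the subclass satisfying (1.3). Let $\mathcal S_k$ be the class with $\varphi_1$ smooth. Write $d=\dim H\in\{1,2,\dots,\infty\}$.

**Theorem 1.1.** *In the exact oracle model of Definitions 2.1 and 2.2, for all $k\ge1$,*

$$\operatorname{ind}\mathcal P_k=\min\{k+1,d\},\qquad \operatorname{ind}\mathcal C_k=\operatorname{ind}\mathcal S_k=\min\{k,\max\{d-1,1\}\}.$$

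For $d>k$, every level therefore costs exactly one limit, and (1.3) saves exactly one. In the plane, by contrast, one limit suffices for any number of smooth levels. We know of no earlier determination of the index for an arbitrary number of levels.

The main difficulty is to exclude methods that already use several limits. We do this by showing that each additional *linear* objective can evaluate one more quantifier (Lemma 3.3). We also find the effect of error bounds (Theorem 3.7) and the index of quadratic problems in infinite dimensions (Theorem 3.8). The upper bounds in terms of $k$ come from an explicit scheme that needs no operator norm. Those in terms of $d$ are existence results.

## 2. PRELIMINARIES

For $g\in\Gamma_0(H)$ and $\lambda>0$, put $g_\lambda(x)=\min_u\{g(u)+\frac1{2\lambda}\|u-x\|^2\}$. This function is smooth, with $\nabla g_\lambda=(I-\operatorname{prox}_{\lambda g})/\lambda$. It has the same infimum and minimizers as $g$, and $g_\lambda\uparrow g$ as $\lambda\downarrow0$; see [3, Chapter 12].

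**Definition 2.1.** A *query* asks for one of the following, and is answered exactly:

(i) the value or gradient of a smooth objective at a point;

(ii) the value of $g$, $f$, $\operatorname{prox}_{\lambda g}$ or $\operatorname{prox}_{\lambda f}$ at a point, for any $\lambda>0$;

(iii) the image of a vector under $A$ or $A^*$.

An *algorithm* for a class of problems is a rule that assigns to each finite list of answers either a new query or an output in $H$. It must stop after finitely many queries on each problem of the class. The spaces are known to it, and its computations are unrestricted.

**Definition 2.2.** (cf. [4, 8]) A *tower of height* $m\ge1$ is a collection of algorithms $\Gamma_{n_1,\dots,n_m}$, $n_i\in\mathbb N$. It *solves* the class if, for each problem in the class,

$$\lim_{n_m\to\infty}\cdots\lim_{n_1\to\infty}\Gamma_{n_1,\dots,n_m}=x^*,$$

with all limits existing in norm. The *index* is the least height of such a tower. In a *randomized* tower, the rules also depend on a common random seed and are jointly measurable in the seed and the answers.

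Any iterative method with finitely many queries per step is a tower of height one, whatever its step-sizes, memory or inertia.

**Lemma 2.3.** *Let $\psi$ be smooth and $\sigma$-strongly convex, and let $z$ minimize $\psi$ on a closed convex set $C$. If $\limsup\psi(x_n)\le\psi(z)$ and all weak cluster points of $\{x_n\}$ lie in $C$, then $x_n\to z$.*

*Proof.* The sequence is bounded. By weak lower semicontinuity, its only weak cluster point is $z$. Now use $\frac\sigma2\|x_n-z\|^2\le\psi(x_n)-\psi(z)-\langle\nabla\psi(z),x_n-z\rangle$. □

Let $X$ be a separable metrizable space. Denote by $\Sigma_1$ its open sets, by $\Pi_m$ the complements of $\Sigma_m$ sets, and by $\Sigma_{m+1}$ the countable unions of $\Pi_m$ sets. A map on $X$ is *of class* $m\ge0$ if preimages of open sets lie in $\Sigma_{m+1}$. We shall often *glue*: if countably many $\Sigma_{m+1}$ sets cover $X$ and a map is of class $m$ on each, then it is of class $m$ on $X$. Let $W=\{0,1\}^{\mathbb N}$ be the Cantor space.

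**Lemma 2.4.** (see [9, 24.3, 24.10, 24.14, 22.3, 22.16])

(i) *For $m\ge1$, a map $X\to\mathbb R^e$ is of class $m$ if and only if it is a pointwise limit of a sequence of maps of class $m-1$.*

(ii) *A real function of class $1$ on $W$ has a point of continuity.*

(iii) *There is a $\Sigma_m$ set $U\subset W\times W$ whose sections $U_\beta$, $\beta\in W$, include all $\Sigma_m$ subsets of $W$.*

(iv) *If $m\ge2$ and $S_0',S_1'\in\Sigma_m$, there are disjoint $\Sigma_m$ sets $S_i\subset S_i'$ with $S_0\cup S_1=S_0'\cup S_1'$.*

The following consequence is standard.

**Lemma 2.5.** *For $m\ge2$ there are disjoint $\Sigma_m$ sets $S_0,S_1\subset W$ such that no function $s:W\to\mathbb R$ of class $m-1$ satisfies $s\le1/3$ on $S_0$ and $s\ge2/3$ on $S_1$.*

*Proof.* Let $\alpha^0,\alpha^1$ be the sequences of even and odd digits of $\alpha$. Apply Lemma 2.4(iv) to $S_i'=\{\alpha:\alpha\in U_{\alpha^i}\}$. Given $s$ of class $m-1$, choose $\alpha$ with $U_{\alpha^0}=\{s>1/3\}$ and $U_{\alpha^1}=\{s<2/3\}$. These sets cover $W$, so $\alpha\in S_0\cup S_1$. If $\alpha\in S_0$, then $s(\alpha)>1/3$. If $\alpha\in S_1$, then $s(\alpha)<2/3$. □

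**Definition 2.6.** A *family* on $X$ assigns to each $\alpha\in X$ a nonempty compact convex set $K(\alpha)\subset\mathbb R^e$, so that the sets are uniformly bounded and the graph of $K$ is closed.

For open $O\subset\mathbb R^e$, the set $\{\alpha:K(\alpha)\subset O\}$ is open. The set $\{\alpha:K(\alpha)\cap O\neq\emptyset\}$ is in $\Sigma_2$, since $O$ is a countable union of compact sets. Hence a family is of class $1$ for the Hausdorff metric. If $K$ is continuous for that metric and $h(\alpha,x)$ is jointly continuous and convex in $x$, then $\operatorname{argmin}_{K(\alpha)}h(\alpha,\cdot)$ is a family, by Berge's maximum theorem.

## 3. MAIN RESULTS

We work under the following hypotheses.

**Assumption 3.1.**

(a) $\varphi_1$ is smooth, or is proper and of the form (1.2).

(b) $\varphi_2,\dots,\varphi_k$ and $\omega$ are smooth, and $\omega$ is strongly convex.

(c) $\Omega_k\neq\emptyset$.

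We start with nested regularization. The argument is classical in substance (cf. [1]), but we need a precise count of its limits. For $\varepsilon=(\varepsilon_1,\dots,\varepsilon_k)\in(0,1]^k$, define

$$\psi_{k+1}=\omega,\qquad \psi_j=\varphi_j+\varepsilon_j\psi_{j+1}\quad(1\le j\le k),\qquad z_j=\operatorname*{argmin}_{\Omega_j}\psi_{j+1}\quad(0\le j\le k).$$

The point $z_j$ depends only on $\varepsilon_{j+1},\dots,\varepsilon_k$, and $z_k=x^*$. Put $\varphi_1^\lambda=g_\lambda+f_\lambda\circ A$ in the class $\mathcal P_k$, and $\varphi_1^\lambda=\varphi_1$ in the class $\mathcal S_k$.

**Algorithm 1**

**Step 0.** Input $\lambda>0$ and $\varepsilon$. Set $\Phi_\lambda=\varphi_1^\lambda+\varepsilon_1\psi_2$, $x=0$ and $\mu=1$.

**Step 1.** If $\|\nabla\Phi_\lambda(x)\|\le\lambda$, stop and output $x(\lambda,\varepsilon)=x$.

**Step 2.** Put $x'=x-\mu\nabla\Phi_\lambda(x)$. If $\Phi_\lambda(x')\le\Phi_\lambda(x)-\frac\mu2\|\nabla\Phi_\lambda(x)\|^2$, replace $x$ by $x'$. Otherwise halve $\mu$. Return to Step 1.

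**Theorem 3.2.** *Under Assumption 3.1, Algorithm 1 stops, and*

$$\lim_{\varepsilon_k\to0}\cdots\lim_{\varepsilon_1\to0}\ \lim_{\lambda\to0}x(\lambda,\varepsilon)=x^*. \tag{3.1}$$

*Suppose also that $\varphi_1$ is smooth, or that there are $\bar x$ and $v\in\partial f(A\bar x)$ with $-A^*v\in\partial g(\bar x)$. Then*

$$\lim_{\varepsilon_k\to0}\cdots\lim_{\varepsilon_1\to0}x(\varepsilon_1^2,\varepsilon)=x^*. \tag{3.2}$$

*In particular, (3.2) holds under (1.3), with $v=0$.*

*Proof.* The test in Step 2 succeeds once $\mu$ is small enough, so $\mu$ is halved finitely often. Each accepted step lowers $\Phi_\lambda$ by at least $\mu\lambda^2/2$. As $\Phi_\lambda$ is bounded below, the algorithm stops. Let $u_\lambda$ minimize $\Phi_\lambda$, and let $\sigma$ be the strong convexity modulus of $\psi_2$. Then

$$\|x(\lambda,\varepsilon)-u_\lambda\|\le\lambda/(\varepsilon_1\sigma). \tag{3.3}$$

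**Step 1.** We show that $u_\lambda\to z_0$ as $\lambda\to0$. Since $\Phi_\lambda\uparrow\psi_1$,

$$\tfrac12\varepsilon_1\sigma\|u_\lambda-z_0\|^2\le\Phi_\lambda(z_0)-\min\Phi_\lambda\le\psi_1(z_0)-\min\Phi_\lambda.$$

Thus $u_\lambda$ stays bounded. A weak cluster point $u$ satisfies $\Phi_\eta(u)\le\lim_{\lambda\to0}\min\Phi_\lambda$ for every $\eta>0$. Hence $\psi_1(z_0)\le\psi_1(u)\le\lim_{\lambda\to0}\min\Phi_\lambda$, and the right side of the display tends to zero.

**Step 2.** We show that $z_{j-1}\to z_j$ as $\varepsilon_j\to0$. The definitions of these points give

$$0\le\varphi_j(z_{j-1})-\varphi_j(z_j)\le\varepsilon_j\big(\psi_{j+1}(z_j)-\psi_{j+1}(z_{j-1})\big). \tag{3.4}$$

So $\psi_{j+1}(z_{j-1})\le\psi_{j+1}(z_j)$. The right side of (3.4) tends to zero, so weak cluster points of $z_{j-1}$ lie in $\Omega_j$. Lemma 2.3 proves the claim, and (3.1) follows.

**Step 3.** Under the additional hypothesis, $\varphi_1^\lambda\ge\min\varphi_1-M\lambda$ for a constant $M$. In the smooth case take $M=0$. In the other case, add the inequalities

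$$g_\lambda(x)\ge g(\bar x)-\langle A^*v,x-\bar x\rangle-\tfrac\lambda2\|A^*v\|^2,\qquad f_\lambda(Ax)\ge f(A\bar x)+\langle v,Ax-A\bar x\rangle-\tfrac\lambda2\|v\|^2.$$

Now take $\lambda=\varepsilon_1^2$. From $\Phi_\lambda(u_\lambda)\le\Phi_\lambda(z_1)$ we obtain

$$-M\varepsilon_1^2\le\varphi_1^\lambda(u_\lambda)-\min\varphi_1\le\varepsilon_1\big(\psi_2(z_1)-\psi_2(u_\lambda)\big).$$

Hence $\psi_2(u_\lambda)\le\psi_2(z_1)+M\varepsilon_1$. As $\varepsilon_1\to0$, each weak cluster point $u$ satisfies $\varphi_1^\eta(u)\le\min\varphi_1$ for all $\eta>0$, so $u\in\Omega_1$. Lemma 2.3 gives $u_\lambda\to z_1$. With (3.3) and Step 2, this proves (3.2). □

We turn to lower bounds. For a nonempty compact convex set $K\subset\mathbb R^m$, let $\ell(K)=(\ell_1,\dots,\ell_m)$ be its lexicographically least point, and put

$$\tau(K)=\{s:(\ell_1,\dots,\ell_{m-1},s)\in K\}.$$

Thus $\tau(K)$ is the range of the last coordinate after the others have been minimized in order, and $\ell_m=\min\tau(K)$. For uniformly bounded sets $K_i$ and summable weights $c_i\ge0$,

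$$\ell\Big(\sum_ic_iK_i\Big)=\sum_ic_i\,\ell(K_i). \tag{3.5}$$

Indeed, the minimizers of a linear functional on $\sum c_iK_i$ form the weighted sum of its sets of minimizers on the $K_i$. Applying this to each coordinate in turn gives (3.5).

**Lemma 3.3.** *Let $m\ge1$, and let $S_0,S_1\subset W$ be disjoint $\Sigma_m$ sets. There is a family $K$ of subsets of $[0,1]^m$ such that*

$$\tau(K(\alpha))=\begin{cases}\{0\},&\alpha\in S_0,\\ \{1\},&\alpha\in S_1,\\ [0,1],&\text{otherwise}.\end{cases}$$

*Proof.* For $m=1$, the formula defines $K$. Its graph is closed because $S_0$ and $S_1$ are open.

Assume the lemma for $m$, and let $S_0,S_1\in\Sigma_{m+1}$. Write $S_0=\bigcup_{i\ge1}E_i$ with $E_i\in\Pi_m$. The induction hypothesis for the pair $(\emptyset,W\setminus E_i)$ gives a family $K_i$ with $\ell_m(K_i(\alpha))=0$ on $E_i$ and $\ell_m(K_i(\alpha))=1$ elsewhere. Put

$$M_0=\sum_{i\ge1}2^{-i}K_i.$$

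By a diagonal subsequence argument, $M_0$ has compact values and closed graph, so it is a family in $[0,1]^m$. By (3.5), $\ell(M_0(\alpha))=(p_0,u_0)$, where $p_0\in\mathbb R^{m-1}$, $u_0<1$ for $\alpha\in S_0$, and $u_0=1$ otherwise. Construct $M_1$ and $(p_1,u_1)$ from $S_1$ in the same way.

We want to compare $u_0$ with $u_1$, but $p_0$ and $p_1$ come first in the lexicographic order. To equalize them, let $T(y_1,\dots,y_m)=(y_1,\dots,y_{m-1},1)$ and define

$$L_0=\tfrac12(M_0+TM_1),\qquad L_1=\tfrac12(TM_0+M_1),\qquad K=\operatorname{conv}\big((L_0\times\{0\})\cup(L_1\times\{1\})\big).$$

Then $K$ is a family in $[0,1]^{m+1}$. Its section at height $s\in[0,1]$ is $(1-s)L_0+sL_1$. By (3.5), the least point of this section is

$$\tfrac12\big(p_0+p_1,\ 1+(1-s)u_0+su_1\big).$$

Therefore $\tau(K(\alpha))$ is the set of $s\in[0,1]$ minimizing $(1-s)u_0+su_1$. We have $u_0<u_1=1$ on $S_0$, $u_1<u_0=1$ on $S_1$, and $u_0=u_1=1$ elsewhere. □

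One exact real answer could reveal all of $\alpha$. The next proof therefore places $K(\alpha)$ in a hyperplane that the algorithms never query.

**Theorem 3.4.** *Let $m\ge2$. Consider $\mathcal C_k$ or $\mathcal S_k$ with $k\ge m$ and $d\ge m+1$, or $\mathcal P_k$ with $k\ge m-1$ and $d\ge m$. No randomized tower of height $m-1$ has the following property: on each problem of the class, its iterated limits exist almost surely, and the final limit lies within distance $1/3$ of $\Omega_k$ with probability at least $2/3$.*

*Proof.* Take $S_0,S_1$ from Lemma 2.5 and $K$ from Lemma 3.3. Let $K^n(\alpha)$ be the closed convex hull of the union of the $K(\beta)$ over all $\beta$ sharing the first $n$ digits of $\alpha$. These sets decrease with $n$. Their intersection is $K(\alpha)$, because every convex open neighborhood of $K(\alpha)$ contains $K(\beta)$ for all $\beta$ near $\alpha$.

For irrational $\xi\in(0,1)$ and $n\ge1$, let $a_n<\xi<b_n$ be consecutive multiples of $2^{-n}$. We build a problem for each pair $(\xi,\alpha)$, with $\omega=\frac12\|\cdot\|^2$. Unused levels have objective zero, and the inner objectives do not depend on unused dimensions of $H$.

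**Step 1. The problems in $\mathcal C_k$ and $\mathcal S_k$.** For $x=(t,y)\in\mathbb R\times\mathbb R^m$, put

$$D_n=[a_n,b_n]\times K^n(\alpha),\qquad g(x)=\sup_{n\ge1}2^{-n}\operatorname{dist}^2(x,D_n). \tag{3.6}$$

This convex function vanishes exactly on $D=\{\xi\}\times K(\alpha)$, and $0\le g\le\operatorname{dist}^2(\cdot,D)$. Take $f=0$, $A(t,y)=t$ and $\varphi_{j+1}=y_j$ for $1\le j\le m-1$. Then (1.3) holds, and the last coordinate of $y$ ranges over $\tau(K(\alpha))$ on $\Omega_k$.

Replacing $g$ by its Moreau-Yosida approximation $g_1$ gives a problem in $\mathcal S_k$ with the same sets $\Omega_j$. Queries to $g_1$ can be simulated by queries to $g$ and $\operatorname{prox}_g$. It therefore suffices to treat $g$.

**Step 2. The problems in $\mathcal P_k$.** For $y\in\mathbb R^{m-1}$, define the convex functions

$$F_n(y)=\min\{s+n\|y-y'\|:(s,y')\in K^n(\alpha)\},\qquad F(y)=\inf\{s:(s,y)\in K(\alpha)\}.$$

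The $F_n$ increase with $n$, and $F_n\le F$. If $\lim F_n(y)<\infty$, the minimizing pairs have a cluster point $(s,y)\in K(\alpha)$ with $s\le\lim F_n(y)$. Hence $F_n\uparrow F$. On $\mathbb R\times\mathbb R^{m-1}$, put $A(t,y)=t$ and

$$g(t,y)=\sum_{n\ge1}(b_n-t)_++\sup_{n\ge1}\big\{F_n(y)-n^2(t-a_n)\big\},\qquad f(t)=\sum_{n\ge1}(t-a_n)_+. \tag{3.7}$$

These functions are convex and lower semicontinuous. We have $g=+\infty$ for $t<\xi$ and $f=+\infty$ for $t>\xi$. At $t=\xi$ the supremum equals $F(y)$, since $0<n^2(\xi-a_n)\le n^22^{-n}$. Consequently,

$$g(t,y)+f(t)=\begin{cases}1+F(y),&t=\xi,\\+\infty,&t\ne\xi.\end{cases}$$

The first level thus minimizes the first coordinate over $K(\alpha)$. Take $\varphi_{j+1}=y_j$ for $1\le j\le m-2$. Again, the last coordinate of $y$ ranges over $\tau(K(\alpha))$ on $\Omega_k$.

**Step 3. Locality of the answers.** A *truncation* is a function obtained from (3.6) or (3.7) by keeping only the indices $n\le N$. It is determined by $N$, $a_N$ and the first $N$ digits of $\alpha$. Thus there are only countably many truncations as $\xi,\alpha,N$ vary. We claim:

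(L) *If a function in (3.6) or (3.7), or its proximal map, is queried at a point with $t\neq\xi$, the answer is $+\infty$ or the answer given by a truncation. For fixed $\xi$ and a fixed query, this answer is locally constant in $\alpha$.*

Consider (3.6) and a point $p\notin D$. Some term of the supremum is bounded below by a positive constant on a ball around $p$. The $n$th term is $O(2^{-n})$ on that ball, uniformly in $\alpha$. So $g$ agrees there with one truncation, for all parameters near $\alpha$. This proves (L) for values.

Next let $p=\operatorname{prox}_{\lambda g}x$ with $x\notin D$. Since $\partial g=\{0\}$ on $D$, we have $p\notin D$. The condition $(x-p)/\lambda\in\partial g(p)$ depends only on $g$ near $p$. This proves (L) for proximal points.

Consider (3.7). Near a point with $t>\xi$, only finitely many terms of the sum in $g$ are nonzero. Since $0\le F_n(y)\le1+n(\|y\|+\sqrt m)$, the terms of the supremum tend to $-\infty$, uniformly near that point and uniformly in $\alpha$. Hence $g$ again agrees locally with one truncation for all nearby parameters. The same holds for $f$ at $t<\xi$.

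The sum in $g$ has right derivative $-\infty$ at $\xi$, and the supremum is nonincreasing in $t$. Thus $\partial g(\xi,y)=\emptyset$ for all $y$. Similarly, $\partial f(\xi)=\emptyset$. All proximal points of $g$ therefore have $t>\xi$, and all those of $f$ have $t<\xi$. Now (L) follows as before.

**Step 4. Choice of $\xi$.** Suppose that a tower as in the statement exists. Consider hypothetical runs of its algorithms in which each query covered by (3.6) or (3.7) is answered by a prescribed truncation, or by $+\infty$ for a value query. The prescription may change from query to query. All other queries are answered correctly; their answers do not depend on $(\xi,\alpha)$.

There are countably many algorithms and countably many finite lists of prescriptions. For each algorithm and list, the $t$-coordinate of the next query, if there is one, is a measurable function of the seed. Its distribution has at most countably many atoms. Choose an irrational $\xi\in(0,1)$ that is not an atom of any of these distributions.

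For almost every seed, no hypothetical run queries a point with $t=\xi$. Fix such a seed. By (L) and induction on the number of queries, every actual run on a problem $(\xi,\alpha)$ is one of the hypothetical runs. Each run is finite, so (L) shows that its output is locally constant in $\alpha$.

**Step 5. Conclusion.** Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Let $s_{n_1,\dots,n_{m-1}}(\alpha)$ be the expectation of $\chi$ applied to the last $y$-coordinate of the output of $\Gamma_{n_1,\dots,n_{m-1}}$ on the problem $(\xi,\alpha)$.

By Step 4 and dominated convergence, these functions are continuous. Dominated convergence also shows that their iterated limit $s$ exists and is the corresponding expectation for the final limit of the tower. By Lemma 2.4(i), $s$ is of class $m-1$. The assumed accuracy gives $s\le1/3$ on $S_0$ and $s\ge2/3$ on $S_1$. This contradicts Lemma 2.5. □

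We now show that the dimension restrictions in Theorem 3.4 are sharp. A *regular system* in $\mathbb R^e$ consists of a family $C$ on a separable metrizable space $X$ and functions $h_1,\dots,h_r$ on $X\times\mathbb R^e$, $r\ge0$, with two properties. First, each $h_j$ is convex and differentiable in $x$, and $h_j$ and $\nabla h_j$ are jointly continuous. Second, the sets $C_0=C$, $C_j=\operatorname{argmin}_{C_{j-1}}h_j$ end in a singleton $C_r(\alpha)=\{z(\alpha)\}$.

**Lemma 3.5.** *For a regular system in $\mathbb R^e$, the following hold.*

(i) *The map $z$ is of class $e$.*

(ii) *If $e\ge1$ and every $C(\alpha)$ has empty interior, then $z$ is of class $e-1$.*

(iii) *If $e\ge1$ and the sets $\{\alpha:q\in C(\alpha)\}$ and $\{\alpha:\nabla h_j(\alpha,q)=0\}$ are open for all $q\in\mathbb Q^e$ and all $j$, then $z$ is of class $\max\{e-1,1\}$.*

*Proof.* Put $N_j=\{x\in C:\nabla h_1=\dots=\nabla h_j=0\}$, with $N_0=C$. These maps have closed graphs. By induction on $j$, $N_j(\alpha)=C_j(\alpha)$ whenever $N_j(\alpha)\ne\emptyset$.

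(i) We use induction on $e$; the case $e=0$ is trivial. The sets $\{\alpha:N_j(\alpha)\ne\emptyset\}$ are closed, and their differences lie in $\Sigma_2$. By gluing, we may assume that the largest $j$ with $N_j(\alpha)\neq\emptyset$ does not depend on $\alpha$. Then $C_j$ is a family. If $j=r$, the map $z$ is continuous.

Suppose that $j<r$. Let $X'$ be $X$ with the separable metrizable topology induced by $\alpha\mapsto(\alpha,C_j(\alpha))$. Since $C_j$ is of class $1$, open subsets of $X'$ lie in $\Sigma_2(X)$. Hence $\Sigma_n(X')\subset\Sigma_{n+1}(X)$ for all $n$. On $X'$ the map $C_j$ is continuous, so $C_{j+1}$ is a family.

We use an observation of Mangasarian [11]. For $h=h_{j+1}(\alpha,\cdot)$ and $x,x'\in C_{j+1}(\alpha)$,

$$0=h(x')-h(x)\ge\langle\nabla h(x),x'-x\rangle\ge0.$$

Thus $x'$ minimizes $h-\langle\nabla h(x),\cdot\rangle$ on $\mathbb R^e$, and $\nabla h(x')=\nabla h(x)$. Call this common gradient $v(\alpha)$. It is nonzero because $N_{j+1}(\alpha)=\emptyset$. The display also shows that $C_{j+1}(\alpha)$ lies in a hyperplane $\langle v(\alpha),x\rangle=c(\alpha)$. Both $v$ and $c$ are continuous on $X'$, since $C_{j+1}$ is a family there.

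On the open set $\{v_i\neq0\}$, solve the equation of the hyperplane for $x_i$. Substitution turns $C_{j+1},h_{j+2},\dots,h_r$ into a regular system in $\mathbb R^{e-1}$. By induction and gluing, $z$ is of class $e-1$ on $X'$, and hence of class $e$ on $X$.

(ii) Let $I\subset\{1,\dots,e\}$ with $1\le|I|\le e-1$, let $\pi_I$ be the coordinate projection, and let $B\subset\mathbb R^I$ be a nondegenerate closed rational cube. The set $X_{I,B}=\{\alpha:B\subset\pi_IC(\alpha)\}$ is closed. The union of these sets over all $B$ and all $I$ with $|I|=i$ is $\{\dim C\ge i\}$, which therefore lies in $\Sigma_2$. Put

$$Y_{I,B}=X_{I,B}\setminus\{\dim C>|I|\}.$$

If $|I|=e-1$, this set is closed. Otherwise $e\ge3$ and it lies in $\Pi_2$. In both cases it lies in $\Sigma_e$.

On $Y_{I,B}$, the projection $\pi_I$ maps the affine hull of $C(\alpha)$ bijectively onto $\mathbb R^I$. Its affine inverse sends each vertex of $B$ to the unique point of $C(\alpha)$ above that vertex. Since $C$ is a family, these points, and hence the inverse, depend continuously on $\alpha$. Substitution gives a regular system in $\mathbb R^I$. By (i), $z$ is of class $e-1$ on $Y_{I,B}$.

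The sets $Y_{I,B}$ cover all $\alpha$ for which $C(\alpha)$ is not a singleton. So, for open $O$,

$$z^{-1}(O)=\{\alpha:C(\alpha)\subset O\}\cup\bigcup_{I,B}\big(Y_{I,B}\cap z^{-1}(O)\big)\in\Sigma_e.$$

(iii) Let $X_j=\{\alpha:\operatorname{int}N_j(\alpha)\neq\emptyset\}$. Membership means that $N_j(\alpha)$ contains $e+1$ affinely independent rational points, so $X_j$ is open. These sets decrease, and $X_r=\emptyset$.

For $\alpha\in X_j$, rational points are dense in $N_j(\alpha)$, and each of them remains in $N_j(\beta)$ for $\beta$ near $\alpha$. Together with the closed graph, this makes $C_j=N_j$ continuous on $X_j$. Hence $C_{j+1}$ is a family there. On $X_j\setminus X_{j+1}$ it has empty interior, since otherwise $\nabla h_{j+1}$ would vanish on an open subset of $N_j$.

Part (ii) therefore applies on each $X_j\setminus X_{j+1}$, and also on $X\setminus X_0$. These sets lie in $\Sigma_2$, and gluing gives (iii). □

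**Theorem 3.6.** *If $d<\infty$, then $\operatorname{ind}\mathcal S_k\le\max\{d-1,1\}$ and $\operatorname{ind}\mathcal P_k\le d$ for every $k$.*

*Proof.* Identify $H$ with $\mathbb R^d$. For $\mathcal S_k$, take $e=d$, $E=\mathbb R^d$ and $(h_j)=(\varphi_1,\dots,\varphi_k,\omega)$. For $\mathcal P_k$, take $e=d+1$, $E=\{(x,s):\varphi_1(x)\le s\}$ and $(h_j)=(s,\varphi_2,\dots,\varphi_k,\omega)$. Successive minimization of the $h_j$ over $E$ leaves one point $z^*$, equal to $x^*$ or to $(x^*,\min\varphi_1)$. Put $m=\max\{e-1,1\}$.

**Step 1. Coding.** Enumerate the questions

$$h_j(q)<\rho\,?\qquad\nabla h_j(q)=0\,?\qquad q\in E\,?\qquad\varphi_1^{1/n}(q')<\rho\,?$$

where $q\in\mathbb Q^e$, $q'\in\mathbb Q^d$, $\rho\in\mathbb Q$ and $n\in\mathbb N$. Each is settled by finitely many queries. The answers form a code $\alpha\in W$. Let $X\subset W$ be the set of codes of problems in the class.

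The code determines the functions $h_j$ and $\varphi_1^{1/n}$, and hence $E$ and $z^*$. Convergence of codes in $X$ implies convergence of these finite convex functions at rational points. The convergence is then locally uniform, as is that of their gradients [14, Theorems 10.8 and 25.7]. So $h_j$ and $\nabla h_j$ are jointly continuous. The map $E$ has closed graph, because for $\mathcal P_k$ it is the intersection of the epigraphs of the $\varphi_1^{1/n}$.

**Step 2. The class of $z^*$.** For $R\in\mathbb N$, let $C=E\cap\{\|\cdot\|\le R\}$. On the closed set of codes for which $C\ne\emptyset$, we obtain a regular system satisfying Lemma 3.5(iii). Its solution $z^R$ is of class $m$.

If $\|z^R\|<R$, then $z^R=z^*$, because at each level a local minimizer of a convex problem is global. Also $z^R=z^*$ whenever $R>\|z^*\|$. Thus the $\Sigma_{m+1}$ sets $\{\|z^R\|<R\}$ cover $X$. By gluing, $z^*$ and $x^*$ are of class $m$.

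**Step 3. The tower.** By Lemma 2.4(i), $x^*=\lim_{n_m}\cdots\lim_{n_1}G_{n_1,\dots,n_m}$ for continuous maps $G_{n_1,\dots,n_m}:X\to\mathbb R^d$. The algorithm $\Gamma_{n_1,\dots,n_m}$ reads digits of the code until the values of $G_{n_1,\dots,n_m}$ on all codes with those initial digits have diameter at most $1/n_1$. It then outputs one of these values. It stops by continuity, and its error vanishes in the first limit. □

*Proof of Theorem 1.1.* Under (1.3), $\Omega_1$ is the set of minimizers of the smooth function $g_1+f_1\circ A$, whose values and gradients can be found by queries. Hence $\operatorname{ind}\mathcal C_k\le\operatorname{ind}\mathcal S_k$. The upper bounds now follow from Theorems 3.2 and 3.6. If the asserted index $m$ is at least $2$, Theorem 3.4 excludes height $m-1$. It also excludes smaller heights, since dummy indices can be added to a tower. □

Our next result measures what regularity assumptions save. For $J\subset\{1,\dots,k-1\}$, let $\mathcal S_k^J$ consist of the problems in $\mathcal S_k$ for which there are $c>0$ and $p\ge1$ with

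$$\operatorname{dist}(x,\Omega_j)\le c\big(\Delta_j(x)+\Delta_j(x)^{1/p}\big)\qquad(j\in J,\ x\in\Omega_{j-1}), \tag{3.8}$$

where $\Delta_j(x)=\varphi_j(x)-\min_{\Omega_{j-1}}\varphi_j$. The algorithms know $J$, but not $c$ or $p$. The idea of linking the weights under such conditions appears in [5].

**Theorem 3.7.** *If $d>k-|J|$, then $\operatorname{ind}\mathcal S_k^J=k-|J|$.*

*Proof.* Let $m=k-|J|$. Place the objectives of a problem in $\mathcal S_m$ at the levels outside $J$, and put $\varphi_j=0$ for $j\in J$. Then (3.8) holds, so the lower bound follows from Theorem 1.1.

For the upper bound, run Algorithm 1 with $\lambda=\varepsilon_1^2$ and $\varepsilon_j=\exp(-1/\varepsilon_{j+1})$ for $j\in J$. This leaves $m$ free parameters. Fix $j\in J$, and let $l$ be the first index above $j$ outside $J$. We claim that $r=\|z_{j-1}-z_j\|\to0$ as $\varepsilon_l\to0$, with $\varepsilon_{l+1},\dots,\varepsilon_k$ fixed.

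Since $\varepsilon_{j+1}\le\dots\le\varepsilon_l$, the modulus $\sigma$ of $\psi_{j+1}$ is at least a constant times $\varepsilon_{j+1}^k$. From $\psi_{j+1}(z_j)\le\psi_{j+1}(x^*)$ we get $\|z_j-x^*\|=O(1/\sigma)$. Hence $G=\|\nabla\psi_{j+1}(z_j)\|=O(1/\sigma)$. By (3.4),

$$\Delta_j(z_{j-1})+\varepsilon_j\Big(\langle\nabla\psi_{j+1}(z_j),z_{j-1}-z_j\rangle+\frac\sigma2r^2\Big)\le0.$$

This gives $r\le2G/\sigma$ and $\Delta_j(z_{j-1})\le2\varepsilon_jG^2/\sigma$. By the optimality of $z_j$ on $\Omega_j$, the inner product is at least $-G\operatorname{dist}(z_{j-1},\Omega_j)$. Thus

$$r^2\le(2G/\sigma)\operatorname{dist}(z_{j-1},\Omega_j).$$

Since $\varepsilon_j$ decays faster than every power of $\varepsilon_{j+1}$, the claim follows from (3.8).

Send the free parameters to zero in increasing order of their indices. The error (3.3) vanishes in the first limit, because the modulus of $\psi_2$ is fixed if $1\notin J$ and is at least a constant times $\varepsilon_2^k$ if $1\in J$. By the claim and Step 2 of Theorem 3.2, the limit $\varepsilon_l\to0$ yields $z_l$. The last limit yields $x^*$. □

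Finally, let $\mathcal Q_k\subset\mathcal S_k$ be the class in which each $\varphi_j$ is quadratic, that is, $\nabla\varphi_j(x)=B_jx+\nabla\varphi_j(0)$ with $B_j$ bounded, self-adjoint and positive semidefinite. The ranges need not be closed. Here nested regularization is no longer optimal for $k>2$.

**Theorem 3.8.** *If $d=\infty$, then $\operatorname{ind}\mathcal Q_k=\min\{k,2\}$.*

*Proof.* By Theorem 3.2, we may assume $k\ge2$.

**Step 1. Two limits suffice.** Let $P_j$ be the orthogonal projection onto $\ker(B_1+\dots+B_j)$, with $P_0=I$. By induction, $\Omega_j$ is a translate of this kernel, and

$$\Omega_j=\{x\in\Omega_{j-1}:P_{j-1}\nabla\varphi_j(x)=0\}.$$

So $\Omega_k$ is the set of minimizers of the smooth function $\Theta=\frac12\sum_j\|P_{j-1}\nabla\varphi_j\|^2$.

Define $\Theta_n$ by replacing each $P_j$ with $(I-(B_1+\dots+B_j)/n)^{n^2}$. Values and gradients of $\Theta_n$ require finitely many queries. By the spectral theorem, these operators converge strongly to $P_j$. Hence $\nabla\Theta_n\to\nabla\Theta$ pointwise.

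For $\eta>0$, apply the loop of Algorithm 1 to find $x_{n,\eta}$ with $\|\nabla(\Theta_n+\eta\omega)(x_{n,\eta})\|\le1/n$. If $u_\eta$ minimizes $\Theta+\eta\omega$, then $\nabla(\Theta_n+\eta\omega)(u_\eta)\to0$. Strong convexity gives $x_{n,\eta}\to u_\eta$ as $n\to\infty$. By Step 2 of Theorem 3.2, $u_\eta\to x^*$ as $\eta\to0$.

**Step 2. One limit does not suffice.** For $w\in\{1/2,2\}^{\mathbb N}$ and an orthonormal sequence $\{e_i\}$, take

$$\varphi_1(x)=\frac12\sum_{i\ge1}\langle e_{i+1}-w_ie_i,x\rangle^2,\qquad\varphi_2(x)=\frac12(\langle e_1,x\rangle-1)^2,$$

with $\omega=\frac12\|\cdot\|^2$ and all further levels zero. This problem lies in $\mathcal Q_k$. The coordinates of a point of $\Omega_1$ satisfy $x_{i+1}=w_ix_i$ and are square summable. Hence $\langle e_1,x^*\rangle=1$ if $w_i=1/2$ eventually, and $\langle e_1,x^*\rangle=0$ if $w_i=2$ eventually.

Suppose that $\{\Gamma_n\}$ solves $\mathcal Q_k$. We may assume that each $\Gamma_n$ makes a query. Fix $e_1,e_2$ and run $\Gamma_1,\Gamma_2,\dots$ in succession, using a resisting oracle as in [13]. When the $i$th query point $q_i$ appears, choose by a fixed rule a unit vector $e_{i+2}$ orthogonal to $e_1,\dots,e_{i+1},q_1,\dots,q_i$. The answer at $q_i$ then involves only $e_1,\dots,e_{i+2}$ and $w_1,\dots,w_{i+1}$.

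For each $w$, this defines a problem consistent with all the answers. Every $\Gamma_n$ stops on it, with an output that is locally constant in $w$. Thus $w\mapsto\langle e_1,x^*\rangle$ is of class $1$. It takes each of the values $0$ and $1$ on a dense set, contrary to Lemma 2.4(ii). □

## 4. AN ILLUSTRATION

The following example, which can be computed by hand, shows the mechanism of Lemma 3.3 for two inner levels.

**Example 4.1.** For $\alpha\in W$, put $\delta=2^{-N}$ if $\alpha$ has exactly $N$ ones, and $\delta=0$ if it has infinitely many. Since $\delta$ is upper semicontinuous, the triangles

$$K(\alpha)=\operatorname{conv}\{(1,0),\ (1,1),\ (1-\delta,1)\}$$

form a family. In $\mathbb R^3$, take $\varphi_1=g_1$ with $g$ from (3.6), $\varphi_2(t,y)=y_1$ and $\omega=\frac12\|\cdot\|^2$. The first limit in (3.2) gives

$$z_1=(\xi,\ 1-\delta s,\ s),\qquad s=\min\Big\{1,\ \frac{\delta(1+\varepsilon_2)}{\varepsilon_2(1+\delta^2)}\Big\}.$$

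As $\varepsilon_2\to0$, the number $s$ tends to $1$ if $\delta>0$, and it stays at $0$ if $\delta=0$. A rule for $\varepsilon_2$ would have to distinguish these cases. However, finitely many queries off the plane $t=\xi$ reveal only finitely many digits of $\alpha$, and so give only an upper bound for $\delta$. The last coordinate of $x^*$ records whether there is an index after which all digits of $\alpha$ vanish. This statement has two quantifiers, and Lemma 3.3 adds one more for each further level and dimension.
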